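# Adaptive Variance Reduction for Compositional Optimization without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive variance reduction attains the rate $T^{-1/3}$ on non-convex problems without bounded gradients. Its extension to compositions assumes them again, since every level is required to be Lipschitz continuous. We determine the minimax rate when this assumption is dropped at any set of levels. For two smooth levels, the rate is $T^{-1/5}$ if only the inner level is Lipschitz, $T^{-1/6}$ if only the outer level is, and $T^{-1/7}$ if neither is. For $K$ smooth levels with no Lipschitz assumption, it is $T^{-1/(2^{K+1}-1)}$. One STORM-type algorithm attains all these rates without logarithmic factors, knowing neither the problem constants nor which levels are Lipschitz. If the outermost function is bounded below, its Lipschitz continuity is unnecessary. The lower bounds hold for all randomized algorithms, even with arbitrary reuse of samples.

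## 1 Introduction

We consider the stochastic compositional problem

$$\min_{x\in\mathbb R^d}F(x)=f_K\circ\cdots\circ f_1(x),\tag{1}$$

where each level $f_k$ is a smooth map, $f_K$ is real-valued, and only unbiased samples of the values and Jacobians are available. The goal is to make $\|\nabla F\|$ small with $T$ oracle calls.

For one level, variance reduction gives the rate $T^{-1/3}$ (Fang et al., 2018), which is optimal (Arjevani et al., 2023). Jiang et al. (2024) obtain this rate with an adaptive STORM method that needs neither bounded gradients nor bounded function values.

Their extension to two levels assumes that both levels are Lipschitz, so bounded gradients return. They remark, without proof, that the composition is responsible for this requirement and adaptivity is not. This leads to the following question.

> *Which levels of a composition must be Lipschitz, what is the optimal rate when they are not, and does adaptivity add to the cost?*

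We answer it at every fixed depth. Let $\mathcal S\subseteq\{1,\dots,K\}$ be the set of levels assumed to be Lipschitz. Let $q$ be the number of levels outside $\mathcal S$, and let $q'$ be the number of those with index below $\max\mathcal S$. Define

$$p(\mathcal S)=\begin{cases}2^{K+1}-1,&\mathcal S=\emptyset,\\[2pt] 2^{q+1}+2^{q'+1}-\min\{3,\min\mathcal S\},&\mathcal S\neq\emptyset.\end{cases}\tag{2}$$

Our contributions are as follows.

- The minimax rate of problem (1) is $\Theta(T^{-1/p(\mathcal S)})$. Dropping the assumption at any single level already rules out $T^{-1/3}$.
- One algorithm, given only $T$ and the initial point, attains this rate for every $\mathcal S$.
- If $f_K$ is bounded below, the same algorithm attains the rate for $\mathcal S\cup\{K\}$ in probability, and this is optimal too. Thus losses such as least squares need no Lipschitz assumption on the outer level.

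**Table 1.** Optimal rates for compositions of smooth levels. BB means that the outer function is bounded below. The BB rates hold in probability.

| Result | Levels | Assumed Lipschitz | Rate |
|---|---|---|---|
| Jiang et al. (2024) | 2 | both | $T^{-1/3}$ |
| Theorems 2, 4 | 2 | inner | $T^{-1/5}$ |
| Theorems 2, 4 | 2 | outer | $T^{-1/6}$ |
| Theorems 2, 4 | 2 | neither | $T^{-1/7}$ |
| Theorems 3, 4 | 2, BB | inner | $T^{-1/3}$ |
| Theorems 3, 4 | 2, BB | neither | $T^{-1/6}$ |
| Theorems 2, 4 | $K$ | any set $\mathcal S$ | $T^{-1/p(\mathcal S)}$ |

## 2 Related work

We discuss adaptive variance reduction first, and then compositional problems and lower bounds.

### 2.1 Adaptive variance reduction

STORM (Cutkosky and Orabona, 2019) reduces variance through a corrected momentum term. STORM+ (Levy et al., 2021) and Ada-STORM (Jiang et al., 2024) set its parameters without knowing the problem constants. Jiang et al. (2026a) also adapt to the type of smoothness and noise for a single level. Our method combines the STORM recursion with normalized steps, and we use the descent inequality of Cutkosky and Mehta (2020). Upadhyay et al. (2026) use normalized STORM when the variance grows with distance.

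### 2.2 Compositional optimization and lower bounds

For Lipschitz levels, Zhang and Xiao (2021) obtain $T^{-1/3}$ at any depth with normalized steps and nested estimators. Jiang et al. (2022) do so with STORM estimators and projected Jacobians. Liu and Davanloo Tajbakhsh (2022) replace smoothness by relative smoothness. Jiang et al. (2026b) avoid the mean-square forms of smoothness and Lipschitz continuity, which are conditions on the samples. In our setting, the expected maps themselves may fail to be Lipschitz.

The closest upper bound we know is that of Wang et al. (2026). They prove $\mathcal O(\epsilon^{-6})$ complexity for normalized STORM in low-rank adaptation, where the inner map is known and bilinear. Theorem 3 gives this exponent for any smooth stochastic inner map.

Our lower bound uses randomly rotated chains (Carmon et al., 2020) whose links are hidden by independent Bernoulli variables (Arjevani et al., 2023). We add levels that successively square the length scale, and a chain whose links are hidden in the values of one level and used at a later one. To our knowledge, the minimax rates without Lipschitz continuity have not been determined before.

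## 3 Adaptive variance reduction without Lipschitz continuity

After stating the assumptions, we give a method that knows $\mathcal S$ and then remove that knowledge.

### 3.1 Assumptions

Fix $K\ge2$. Matrix norms are operator norms, and $\nabla f_k$ is the transposed Jacobian. Write

$$g_0(x)=x,\qquad g_k=f_k\circ g_{k-1},\qquad J_k(x)=\nabla f_k(g_{k-1}(x)),$$

so that $\nabla F=J_1\cdots J_K$. Each sampled map $f_k(\cdot;\xi)$ is continuously differentiable, and its value and Jacobian are unbiased. An oracle call returns both, for one level, one point and one sample.

**Assumption 1** (Average smoothness). For every $k$,
$$\mathbb E\|\nabla f_k(u;\xi)-\nabla f_k(u';\xi)\|^2\le L^2\|u-u'\|^2.$$

**Assumption 2** (Bounded variance). For every $k$,
$$\mathbb E\|f_k(u;\xi)-f_k(u)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla f_k(u;\xi)-\nabla f_k(u)\|^2\le\sigma^2.$$

**Assumption 3** (Initial point). $F(x_1)-\inf F\le\Delta_F$, and $\|J_k(x_1)\|\le G$ for every $k$.

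**Assumption 4** (Lipschitz levels). $\sup_u\|\nabla f_k(u)\|\le G$ for every $k\in\mathcal S$.

Assumption 4 is empty when $\mathcal S=\emptyset$. Given Assumption 2, it is equivalent up to constants to mean-square Lipschitz continuity of the levels in $\mathcal S$. Unless stated otherwise, hidden constants depend only on $K,L,\sigma,G,\Delta_F$.

### 3.2 The proposed method

The method takes scales $A=(A_1,\dots,A_K)\in[1,\infty)^K$, which represent the sizes of the Jacobians. Put $P_k=A_1\cdots A_k$, $P_0=1$, $P=P_K$, and

$$M_{k,m}=\frac{P}{A_m}\prod_{k<j<m}A_j,\qquad \Lambda(A)=\max_{1\le k\le m\le K}P_{k-1}M_{k,m}^2.$$

Here $M_{k,k}$ is the factor by which a Jacobian error at level $k$ enters $\nabla F$. For $k<m$, $M_{k,m}$ is the factor for a value error at level $k$ acting through the Jacobian of level $m$. We set

$$R=\Big(\frac{T}{\Lambda(A)}\Big)^{1/3},\qquad \eta=\frac RT,\qquad \beta_k=\eta P_{k-1},\qquad B_0=\lceil1/\eta\rceil.\tag{3}$$

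Each level thus has its own momentum parameter, matched to the distance its input moves in one step.

With $u_t^0=x_t$, a forward pass computes, for $k=1,\dots,K-1$,

$$u_t^k=(1-\beta_k)u_{t-1}^k+f_k(u_t^{k-1};\xi_t^k)-(1-\beta_k)f_k(u_{t-1}^{k-1};\xi_t^k).\tag{4}$$

With $v_t^{K+1}=1$, a backward pass computes, for $k=K,\dots,1$,

$$v_t^k=(1-\beta_k)v_{t-1}^k+\nabla f_k(u_t^{k-1};\zeta_t^k)v_t^{k+1}-(1-\beta_k)\nabla f_k(u_{t-1}^{k-1};\zeta_t^k)v_{t-1}^{k+1}.\tag{5}$$

All samples are independent. At $t=1$, we take $u_1^k$ and $v_1^k$ to be averages of $f_k(u_1^{k-1};\xi)$ and $\nabla f_k(u_1^{k-1};\zeta)v_1^{k+1}$ over $B_0$ fresh samples each.

**Algorithm 1** (Forward–backward STORM). Input: $T$, $x_1$, $A$.

1. Set the parameters by (3).
2. For $t=1,\dots,T$, compute (4) and (5), and set $x_{t+1}=x_t-\eta v_t^1/\|v_t^1\|$, with $0/0=0$.
3. Return $x_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

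Reaching gradient norm $1/r$ may require travelling a distance of order $r$, and each non-Lipschitz level can square that distance. This suggests the scales

$$\bar A_k(r)=\begin{cases}1,&k\in\mathcal S,\\ r\,\bar A_1(r)\cdots\bar A_{k-1}(r),&k\notin\mathcal S.\end{cases}\tag{6}$$

**Theorem 1.** *Let $p=p(\mathcal S)$. Under Assumptions 1–4, Algorithm 1 with $A=\bar A(T^{1/p})$ makes $\mathcal O(T)$ oracle calls and satisfies*
$$\mathbb E\|\nabla F(x_\tau)\|\le\mathcal O(T^{-1/p}).$$

**Remark.** The method uses no projections and none of $L,\sigma,G,\Delta_F$. When every level is Lipschitz, $\beta_k=T^{-2/3}$, as in Ada-STORM.

**Remark.** The recursion displayed by Jiang et al. (2024) shares one inner sample between the two passes. We keep them independent because sharing can introduce bias. For $K=2$, $f_2(u)=u^2/2$ and a constant iterate, sharing turns (5) into a moving average of $\nabla f_1(x;\xi)f_1(x;\xi)$. Its mean contains the covariance of the two factors.

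### 3.3 The doubling trick

When $\mathcal S$ is unknown, we start with unit scales and raise them whenever a Jacobian appears to have doubled. Put $\rho=2^{-K-1}$, $h=\lceil T^{2/3}\rceil$ and $\ell=\lceil T^\rho\rceil$.

A *test* at $x$ consists of $\ell$ independent repetitions. Each repetition starts from $u^0=x$ and lets $u^k$ be the average of $\lceil h/\ell\rceil$ fresh samples of $f_k(u^{k-1};\xi)$. It then records $\|\nabla f_k(u^{k-1};\zeta)\|$ for one fresh $\zeta$ per level. The test returns the medians $\hat J_1,\dots,\hat J_K$ of these records.

**Algorithm 2** (Forward–backward STORM with doubling). Input: $T\ge2$, $x_1$.

1. Set $A=(1,\dots,1)$ and $D=0$.
2. Compute (3). If $R\le\max\{D,T^\rho\}$, go to line 6. Otherwise begin a *stage*, which is a new run of Algorithm 1 from the current point.
3. Take one step of the stage and add $\eta$ to $D$. If $D\ge R$, go to line 6.
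4. If the number of steps in this stage is a multiple of $h$, test the new point. If that test gives $\hat J_k>2A_k$ for some $k$, replace every $A_j$ by $\max\{A_j,\hat J_j\}$ and go to line 2.
5. Go to line 3.
6. Return $x_\tau$ with $\Pr(\tau=t)=\eta_t/D$, where $\eta_t$ is the step size used at the $t$-th step overall.

**Theorem 2.** *For every $\mathcal S$, under Assumptions 1–4, Algorithm 2 makes $\mathcal O(T)$ oracle calls and satisfies*
$$\mathbb E\|\nabla F(x_\tau)\|\le\mathcal O\big(T^{-1/p(\mathcal S)}\big).$$

**Remark.** The bound on the number of calls is deterministic, and its constant depends only on $K$.

## 4 Extension to outer functions that are bounded below

Assumption 3 bounds $f_K$ from below only on the range of the inner levels. Many losses are bounded below everywhere.

**Assumption 5.** $F(x_1)-\inf_uf_K(u)\le\Delta_F$.

**Theorem 3.** *Fix $\delta\in(0,1)$. Under Assumptions 1–5, with probability at least $1-\delta$, Algorithm 2 satisfies*
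$$\|\nabla F(x_\tau)\|\le\mathcal O\big(T^{-1/p(\mathcal S\cup\{K\})}\big),$$
*where the constant also depends on $\delta$.*

**Remark.** For $F(x)=\|\mathbb E f_1(x;\xi)\|^2$ with a Lipschitz inner map, this gives $T^{-1/3}$ without any bound on the range of $f_1$.

## 5 Lower bounds

We allow any randomized algorithm that observes samples through oracle answers. It may know $\mathcal S$ and all constants. At each call it chooses any level, any point, and either a fresh sample or one drawn earlier.

**Theorem 4.** *Fix $K\ge2$, $\mathcal S$ and $L,\sigma,G,\Delta_F>0$. There is $c>0$ such that the following holds for every $T\ge1$ in sufficiently high dimension. For every algorithm making $T$ calls, some instance satisfying Assumptions 1–4 forces its output $\hat x$ to satisfy*
$$\Pr\big(\|\nabla F(\hat x)\|\ge c\,T^{-1/p(\mathcal S)}\big)\ge\tfrac12.$$
*If $K\in\mathcal S$, the instance can also be chosen to satisfy Assumption 5.*

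**Remark.** Theorems 1 and 2 are therefore optimal. Applying the last sentence to $\mathcal S\cup\{K\}$ shows that Theorem 3 is optimal as well.

**Remark.** The position of a non-Lipschitz level matters. For $K=3$, dropping the assumption at the outer, inner or middle level alone gives $p=5$, $6$ or $7$, respectively. In the last case, the pairs $k=m$ in $\Lambda$ account only for the exponent $6$. The bottleneck is the noise in the first level's values.

## 6 Conclusion

We determined the minimax rate of smooth stochastic compositional optimization for every choice of Lipschitz levels. Adaptivity does not change the exponent, and Lipschitz continuity can be dropped at no cost for an outer loss that is bounded below. The constants were not optimized, and the hard instances depend on $T$ and have high dimension. Faster rates may be possible in low dimension or for convex outer functions.

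## A Proof of Theorem 1

We write $a\lesssim b$ for $a\le\mathcal O(b)$. By Jensen's inequality, each $\nabla f_k$ is $L$-Lipschitz. The noise $\varepsilon_k(u)=f_k(u;\xi)-f_k(u)$ satisfies

$$\mathbb E\|\varepsilon_k(u)-\varepsilon_k(u')\|^2\le\sigma^2\|u-u'\|^2,\qquad \mathbb E\|\nabla\varepsilon_k(u)-\nabla\varepsilon_k(u')\|^2\le4L^2\|u-u'\|^2.\tag{7}$$

The first bound follows by integrating $\nabla\varepsilon_k$ along the segment and using Assumption 2. The second follows from Assumption 1.

We begin by computing the exponent.

**Lemma 1.** *For $r\ge1$, $r^3\Lambda(\bar A(r))=r^{p(\mathcal S)}$. Moreover, $3\le p(\mathcal S)\le2^{K+1}-1$.*

*Proof.* Take $A=\bar A(r)$. The quantity $rP_k$ is squared at each level outside $\mathcal S$ and unchanged at the others, so $P=r^{2^q-1}$. We have

$$P_{k-1}M_{k,m}^2=\frac{P^2(P_{m-1}/A_m)^2}{Q_{k,m}},\qquad Q_{k,m}=\begin{cases}P_{k-1}A_k^2,&k<m,\\P_{m-1},&k=m.\end{cases}$$

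If $m\notin\mathcal S$, this is at most $P^2/r^2$, with equality when $k=m=1$. That settles $\mathcal S=\emptyset$.

If $m\in\mathcal S$, the minimum of $Q_{k,m}$ over $k$ is:

- $1$, attained at $k=1$, if $\min\mathcal S=1$;
- $r$, attained at $k=2$, if $\min\mathcal S=2$;
- $r^2$, attained at $k=1$, if $\min\mathcal S\ge3$.

Hence $m=\max\mathcal S$ attains $\Lambda$. For this index, $A_m=1$ and $P_{m-1}=r^{2^{q'}-1}$. Substitution gives (2), and the range of $p$ follows from (2). ∎

Call $x$ *$(A,\gamma)$-regular* if $\|J_k(x)\|\le\gamma A_k$ for all $k$. In statements about regular points, hidden constants may also depend on $\gamma$.

**Lemma 2.**

*(a) If $r\ge1$ and $\|x-x_1\|\le r$, then $\|J_k(x)\|\lesssim\bar A_k(r)$.*

*(b) If $x$ is $(A,\gamma)$-regular and $\|x'-x\|\le2/P_{K-1}$, then*
$$\|g_{k-1}(x')-g_{k-1}(x)\|\lesssim1,\qquad \|J_k(x')\|\lesssim A_k,\qquad \|\nabla F(x')-\nabla F(x)\|\lesssim\Lambda\|x'-x\|.$$

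*Proof.* Use induction on $k$, with $A=\bar A(r)$ in (a). The bounds on $J_1,\dots,J_{k-1}$ make $g_{k-1}$, and hence $J_k$, $\mathcal O(P_{k-1})$-Lipschitz on the ball in question.

In (a), this gives $\|J_k\|\le G+\mathcal O(rP_{k-1})$, and Assumption 4 covers $k\in\mathcal S$. In (b), it gives $\|J_k\|\le\gamma A_k+\mathcal O(1)$. Changing the factors of $J_1\cdots J_K$ one at a time proves the last claim, since $\sum_kP_{k-1}P/A_k\le K\Lambda$. ∎

Next we propagate errors through the levels. Let $W_k=\max_{m>k}M_{k,m}$ for $0\le k<K$, and $W_K=0$. Then

$$W_{k-1}=\max\{P/A_k,\ A_kW_k\},\qquad P_{k-1}\max\{W_k,\ P/A_k\}^2\le\Lambda.\tag{8}$$

Given vectors $u^k,v^k$ with $u^0=x$ and $v^{K+1}=1$, define the *residuals*
$$a^k=u^k-f_k(u^{k-1})\quad(k<K),\qquad b^k=v^k-\nabla f_k(u^{k-1})v^{k+1}.$$
Their *weighted* versions are $W_ka^k$ and $P_{k-1}b^k$. A residual is *small* if its weighted version has norm at most $P$.

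**Lemma 3.** *Let $x$ be $(A,\gamma)$-regular.*

*(a) If $a^1,\dots,a^{k-1}$ are small, then*
$$\|u^{k-1}-g_{k-1}(x)\|\lesssim\sum_{j<k}\Big(\prod_{j<l<k}A_l\Big)\|a^j\|\le\frac{A_k}{P}\sum_{j<k}W_j\|a^j\|\lesssim A_k.$$

*(b) If all $a^j$ and $b^k,\dots,b^K$ are small, then $\|v^k\|\lesssim P/P_{k-1}$.*

*(c) If all residuals are small, then*
$$\|v^1-\nabla F(x)\|\lesssim\sum_{k<K}W_k\|a^k\|+\sum_{k\le K}P_{k-1}\|b^k\|.$$

*Proof.* Part (a) is trivial for $k=1$. If it holds for $k$, then $\|\nabla f_k\|\lesssim A_k$ on the segment from $g_{k-1}(x)$ to $u^{k-1}$. Hence
$$\|u^k-g_k(x)\|\lesssim A_k\|u^{k-1}-g_{k-1}(x)\|+\|a^k\|,$$
which proves it for $k+1$. Part (b) follows from $\|v^k\|\lesssim A_k\|v^{k+1}\|+\|b^k\|$.

For (c), write
$$v^k-J_k\cdots J_K=b^k+\big(\nabla f_k(u^{k-1})-J_k\big)v^{k+1}+J_k\big(v^{k+1}-J_{k+1}\cdots J_K\big).$$
Unrolling and using (b) gives
$$\|v^1-\nabla F(x)\|\lesssim\sum_k\Big(P_{k-1}\|b^k\|+\frac P{A_k}\|u^{k-1}-g_{k-1}(x)\|\Big).$$
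Now apply (a). ∎

The next lemma is a stopped form of the usual STORM estimate.

**Lemma 4.** *Let $\beta\in(0,1]$, $r_0=0$ and $r_t=(1-\beta)r_{t-1}+\omega_t$ for $t\le T$. Let $I_t\in\{0,1\}$ be predictable and non-increasing. Suppose the $I_t\omega_t$ are martingale differences with $V=\mathbb E\sum_tI_t\|\omega_t\|^2<\infty$. Then, with $\bar t=\sum_tI_t$,*
$$\mathbb E\sum_tI_t\|r_t\|^2\le\frac V\beta,\qquad \mathbb E\sum_tI_t\|r_t-r_{t-1}\|^2\le2V,\qquad \mathbb E\|r_{\bar t}\|^2\le V.$$

*Proof.* Orthogonality gives
$$\mathbb EI_t\|r_t\|^2\le(1-\beta)\mathbb EI_t\|r_{t-1}\|^2+\mathbb EI_t\|\omega_t\|^2.$$
Summing and using $I_t\le I_{t-1}$ proves the first bound. Replacing $1-\beta$ by $1$ and telescoping proves the third. The second follows from the first and from
$$\mathbb EI_t\|r_t-r_{t-1}\|^2=\beta^2\mathbb EI_t\|r_{t-1}\|^2+\mathbb EI_t\|\omega_t\|^2.\qquad∎$$

We now analyze a run of random length. The estimators may have infinite variance, so the analysis stops at the first residual that is not small.

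**Lemma 5.** *Suppose $R\ge1$ in (3). Run Algorithm 1 from a fixed point for $\nu\le T$ steps, where the event $\{t\le\nu\}$ is determined before the samples of step $t$ are drawn. Suppose $x_t$ is $(A,\gamma)$-regular for all $t\le\nu$. Then there are $Z_t\ge0$ such that*

$$F(x_{t+1})-F(x_t)+\eta\|\nabla F(x_t)\|\le Z_t\quad(t\le\nu),\qquad \mathbb E\sum_{t\le\nu}Z_t\lesssim\frac{\mathbb E\nu}T+\frac1R.\tag{9}$$

*Proof.* Taking $k=m=K$ shows that $\Lambda\ge P_{K-1}^3$. Hence

$$RP_{K-1}\le T^{1/3},\qquad \beta_k\le T^{-2/3},\qquad \eta\Lambda=R^{-2}.\tag{10}$$

Put $\mathcal N=\mathbb E\nu+1/\eta$. Order all estimator updates as they are performed. An update is *clean* if it belongs to a step $t\le\nu$ and all earlier residuals are small. Cleanliness is determined before the update's sample is drawn, and once lost it never returns. For an estimator $X$ with cleanliness indicators $I_t$, write
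$$[X]=\mathbb E\sum_{t\ge2}I_t\|X_t-X_{t-1}\|^2.$$
For $u^0=x$, take $I_t=\mathbf 1\{t\le\nu\}$. Each residual obeys the recursion of Lemma 4 with $\beta=\beta_k$. Let $V(a^k)$ and $V(b^k)$ be the corresponding values of $V$.

**Bounding the forward pass.** We show by induction that

$$[u^{k-1}]\lesssim\beta_k^2\mathcal N\quad(k\le K),\qquad V(a^k)\lesssim\beta_k^2\mathcal N\quad(k<K).\tag{11}$$

Normalized steps give $[u^0]\le\eta^2\mathcal N$. For $t\ge2$, the increment of $a^k$ is
$$\omega_t=\varepsilon_k(u_t^{k-1})-(1-\beta_k)\varepsilon_k(u_{t-1}^{k-1}).$$
The initial batch contributes at most $\sigma^2\eta\le\sigma^2\beta_k^2\mathcal N$ to $V(a^k)$. So (7) gives $V(a^k)\lesssim\beta_k^2\mathcal N+[u^{k-1}]$.

At a clean update of $u^k$, Lemmas 2(b) and 3(a) place both $u_t^{k-1}$ and $u_{t-1}^{k-1}$ within $\mathcal O(A_k)$ of $g_{k-1}(x_t)$. Thus $\|\nabla f_k\|\lesssim A_k$ between them, and
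$$\|u_t^k-u_{t-1}^k\|\lesssim A_k\|u_t^{k-1}-u_{t-1}^{k-1}\|+\|a_t^k-a_{t-1}^k\|.$$
Lemma 4 gives $[u^k]\lesssim A_k^2[u^{k-1}]+V(a^k)\lesssim\beta_{k+1}^2\mathcal N$, which proves (11).

**Bounding the backward pass.** We show by downward induction that

$$[v^{k+1}]\lesssim\eta^2W_k^2\mathcal N,\qquad V(b^k)\lesssim\eta^2\max\{W_k,P/A_k\}^2\mathcal N.\tag{12}$$

The first bound is trivial for $k=K$. For $t\ge2$, the increment of $b^k$ is
$$\omega_t=\nabla\varepsilon_k(u_t^{k-1})(v_t^{k+1}-v_{t-1}^{k+1})+\big(\nabla\varepsilon_k(u_t^{k-1})-(1-\beta_k)\nabla\varepsilon_k(u_{t-1}^{k-1})\big)v_{t-1}^{k+1}.$$
At a clean update of $v^k$, Lemma 3(b) bounds the current and previous values of $v^{k+1}$ by $\mathcal O(P/P_k)$. Including the initial batch,
$$V(b^k)\lesssim[v^{k+1}]+(P/P_k)^2\big(\eta+\beta_k^2\mathbb E\nu+[u^{k-1}]\big).$$
Since $\beta_kP/P_k=\eta P/A_k$, (11) gives the second bound in (12).

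Taking differences in $v_t^k=b_t^k+\nabla f_k(u_t^{k-1})v_t^{k+1}$ and using Lemma 4 and (8), we get
$$[v^k]\lesssim V(b^k)+A_k^2[v^{k+1}]+(P/P_k)^2[u^{k-1}]\lesssim\eta^2W_{k-1}^2\mathcal N.$$
This completes the induction.

**Bounding the failure probability.** Let $e_t$ be a weighted residual of level $k$. By (8) and (10)–(12), its value of $V$ is $\mathcal O(\beta_k\eta\Lambda\mathcal N)=\mathcal O(\beta_k\mathcal N/R^2)$. Lemma 4 yields

$$\mathbb E\sum_tI_t\|e_t\|^2\lesssim\frac{\mathcal N}{R^2},\qquad \Pr(\|e_{\bar t}\|>P)\lesssim\frac{\beta_k\mathcal N}{R^2P^2}\le\frac{\mathcal N}{TRP}.\tag{13}$$

Say that the run *fails* if some residual is not small. The first such residual arises at the last clean update of its estimator. By (13), failure has probability $\mathcal O(\mathcal N/(TRP))$.

**Descent.** For any vectors $g,v$,
$$\|g\|-\langle g,v/\|v\|\rangle\le2\min\{\|v-g\|,\|g\|\}.$$
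By Lemma 2(b) and $\Lambda\eta^2\le1/T$, the first inequality in (9) holds with
$$Z_t=2\eta\min\{\|v_t^1-\nabla F(x_t)\|,\|\nabla F(x_t)\|\}+\mathcal O(1/T).$$

If the run does not fail, use Lemma 3(c) and $\eta\|e_t\|\le(1+R^2\|e_t\|^2)/T$. By (13), this case contributes $\mathcal O(\mathcal N/T)$ to $\mathbb E\sum_tZ_t$. If it fails, regularity gives $\sum_tZ_t\lesssim T\eta P=RP$, so this case also contributes $\mathcal O(\mathcal N/T)$. Finally, $\mathcal N/T=\mathbb E\nu/T+1/R$. ∎

To prove Theorem 1, note that Lemma 1 gives $R=T^{1/p}$. All iterates lie within distance $R$ of $x_1$, so they are regular by Lemma 2(a). Summing (9) with $\nu=T$ gives
$$R\,\mathbb E\|\nabla F(x_\tau)\|\le\Delta_F+\mathcal O(1).$$
The number of calls is at most $(2K-1)(2T+B_0)$, and $B_0\le T$. ∎

## B Proof of Theorem 2

**Counting calls.** The scales never decrease, so $R$ never increases. After $t$ steps we have $D\ge tR/T$, and the algorithm therefore stops within $T$ steps.

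Every stage has $A_k^2\le\Lambda\le T$, where the first inequality follows by taking $m\neq k$ in $M_{m,m}$. Each new stage at least doubles a scale, so there are at most $1+K\log_2T$ stages. Each has initial batches of size at most $\lceil T^{1-\rho}\rceil$. There are at most $T/h$ tests, costing $\mathcal O(h)$ calls each. The total is $\mathcal O(T)$.

Since $\eta_t\le T^{-2/3}$, Lemma 2(a) gives the deterministic bound

$$\|\nabla F(x_t)\|\lesssim T^{2^K}.\tag{14}$$

We may thus assume that $T$ exceeds a constant.

**Accuracy of the tests.** Call a test at $x$ *accurate* if $|\hat J_k-\|J_k(x)\||\le1+4\sigma$ for all $k$. Put $\gamma=\max\{G,3+4\sigma\}$. The initial point is $(A,\gamma)$-regular. So is any accurately tested point, with the scales in force after line 4.

By (10), the next $h$ steps move at most $h\eta\le2/P_{K-1}$. Lemma 2(b) gives a constant $\gamma'$ such that all points up to and including the next test point are $(A,\gamma')$-regular.

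Consider one repetition of that next test. By Chebyshev's inequality, with probability at least $15/16$ all its forward residuals satisfy $\|a^j\|\le4\sigma\sqrt{K\ell/h}$. Since $P_{K-1}\le T^{1/3-\rho}$, we then have $P_{K-1}\|a^j\|\lesssim T^{-\rho/2}$. As $W_j\le PP_{K-1}$, these residuals are small for large $T$, and Lemma 3(a) gives
$$L\|u^{k-1}-g_{k-1}(x)\|\le\mathcal O(T^{-\rho/2})\le1.$$
A sampled Jacobian is within $4\sigma$ of its mean with probability at least $15/16$. So each record is within $1+4\sigma$ of $\|J_k(x)\|$ with probability at least $7/8$.

By Hoeffding's inequality, each median misses this interval with probability at most $e^{-\ell/4}$. The event $\mathcal E$ that all tests are accurate therefore satisfies $\Pr(\mathcal E^c)\le KTe^{-\ell/4}$.

**Summing over stages.** Stop the analysis at the first inaccurate test, and apply Lemma 5 to each stage conditionally on its start. The sum $Z$ of all the $Z_t$ satisfies

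$$\mathbb EZ\lesssim1+(1+K\log_2T)T^{-\rho}\lesssim1.\tag{15}$$

On $\mathcal E$ we have $\sum_t\eta_t\|\nabla F(x_t)\|\le\Delta_F+Z$, so

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,D\,\|\nabla F(x_\tau)\|\big]\lesssim1.\tag{16}$$

**Bounding the distance.** Take the final values of $A,R,D$, and put $D'=\max\{D,T^\rho\}$. The stopping rules give $R\le D'$. On $\mathcal E$, Lemma 2(a) gives $A_k\lesssim\bar A_k(D')$. By Lemma 1,

$$T=R^3\Lambda(A)\lesssim(D')^{p(\mathcal S)}.\tag{17}$$

Since $\rho\,p(\mathcal S)<1$, this forces $D\gtrsim T^{1/p(\mathcal S)}$ for large $T$. Combining this with (16), and using (14) on $\mathcal E^c$, proves the theorem. ∎

## C Proof of Theorem 3

Constants may now depend on $\delta$. By (14), we may again assume that $T$ is large. By (15), (16) and Markov's inequality, with probability at least $1-\delta$ the event $\mathcal E$ holds, $Z\lesssim1$, and $D\|\nabla F(x_\tau)\|\lesssim1$.

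On this event, (9) gives $F(x_t)\le F(x_1)+Z$ at every iterate. Smoothness implies $\|\nabla f_K(u)\|^2\le2L(f_K(u)-\inf f_K)$. Assumption 5 therefore gives
$$\|J_K(x_t)\|^2\le2L(\Delta_F+Z)\lesssim1.$$
The tests are accurate, so the final scale satisfies $A_K\lesssim1$.

The first $K-1$ scales in (6) are the same for $\mathcal S$ and $\mathcal S\cup\{K\}$. Hence (17) holds with the exponent $p(\mathcal S\cup\{K\})$. As before, $D\gtrsim T^{1/p(\mathcal S\cup\{K\})}$, and the claim follows. ∎

## D Proof of Theorem 4

In this section, $\mathcal O(\cdot)$ hides absolute constants. It suffices to build instances with $L,\sigma,G,\Delta_F=\mathcal O(1)$. To see this, take $\epsilon\le1$, $\epsilon_0=1$ and $\epsilon_j=\epsilon\,\epsilon_{j-1}^2$, and replace $f_j(u;\xi)$ by $\epsilon_jf_j(u/\epsilon_{j-1};\xi)$. This multiplies all four parameters by at most $\epsilon$ and multiplies $F$ by the constant $\epsilon_K$.

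Let $R=T^{1/p(\mathcal S)}$, $A=\bar A(R)$ and $R_j=RP_j$. Then $1\le A_j\le R_{j-1}$. Fix a pair $k\le m$ attaining $\Lambda(A)$, and put
$$n=R_{k-1},\qquad N=\lceil4n\rceil\le5n,\qquad \alpha=\frac1{RM_{k,m}}\le1.$$
Lemma 1 gives $T\alpha^2=n$.

Call a map *tame* if its value and first two derivatives have norm $\mathcal O(1)$ everywhere, independently of the dimension. Fix a smooth non-increasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The function $\chi(\|\cdot\|/r)$ is tame for $r\ge1/6$, and a product of two tame maps is tame.

**The chain.** For $w>0$, let $\psi_w(t)=\int_0^t\chi(|r|/w)\,dr$. Then $|\psi_w|\le2w$, and $\psi_w(t)=t$ on $[-w,w]$. For $w\le1/2$ and $y,\theta\in\mathbb R^N$, define

$$\Psi(y,\theta)=\sum_{i=1}^N\big[\chi(2\theta_i)\psi_w(y_i)-\psi_2(y_i)\big],$$

$$\vartheta_i(y)=\chi\Big(6\big\|\big(\chi(|y_1|),\dots,\chi(|y_{i-1}|),\,1-\chi(|y_i|)\big)\big\|\Big),\qquad \Phi(y)=\Psi(y,\vartheta(y)).$$

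We have $|\Psi|\le5N$. The $i$-th term of $\Psi$ vanishes when $|y_i|\le w$ and $\theta_i\le1/2$. Thus $\theta_i$ is a key that unlocks coordinate $i$. The keys $\vartheta_i$ have three properties.

1. The function $\vartheta_i$ depends only on $y_1,\dots,y_i$. It is $0$ if $|y_l|\le1$ for some $l<i$. It is $1$ if $|y_l|\ge2$ for all $l<i$ and $|y_i|\le1$.
2. Each $\vartheta_i$ is tame. It composes a tame function with a coordinatewise map whose first two derivatives are bounded.
3. Their closed supports are disjoint. Indeed, $\chi(|y_i|)\ge2/3$ on the support of $\vartheta_i$, while $\chi(|y_i|)\le1/3$ on the support of $\vartheta_l$ for $l>i$.

With $\kappa_i(y)=(1-\chi(2\vartheta_i(y)))\psi_w(y_i)$, we can also write $\Phi(y)=\Psi(y,0)-\sum_i\kappa_i(y)$.

**Lemma 6.** *There is an absolute $w_0\in(0,1/2]$ such that for all $w\le w_0$, we have $|\langle y,\nabla\Phi(y)\rangle|\le6N$ everywhere, and $\|\nabla\Phi(y)\|\ge1/2$ whenever $|y_N|<2$.*

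*Proof.* Differentiating,
$$\partial_i\Phi=-\chi(|y_i|/2)+\chi(2\vartheta_i)\chi(|y_i|/w)+\sum_l\partial_i[\chi(2\vartheta_l)]\,\psi_w(y_l).$$
By properties 2 and 3, the last sum is $\mathcal O(w)$. Choose $w_0$ so that its absolute value is at most $1/2$. Then $|\partial_i\Phi|\le3/2$, and $\partial_i\Phi=0$ when $|y_i|\ge4$. This proves the first claim.

For the second, let $i$ be the first index with $|y_i|<2$. The first term equals $-1$. The second vanishes, because either $|y_i|\ge2w$, or $|y_i|\le1$ and $\vartheta_i=1$. Hence $\partial_i\Phi\le-1/2$. ∎

We choose
$$\mu=\frac{A_m}{R_K}\le1,\qquad Q=\frac{R_{m-1}}n\ge1,\qquad w=\begin{cases}w_0\mu/Q,&k<m,\\w_0,&k=m.\end{cases}$$

**The levels.** Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $U_i$, and put $\lambda=24(25\|\chi'\|_\infty+30)$. A *state* is a vector
$$s=(z,z',c,\phi)\in\mathbb R^d\times\mathbb R^d\times\mathbb R\times\mathbb R,$$
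whose blocks we call position, key, cost and flag. For a state, write
$$y=\lambda nU^\top z,\qquad \theta=(R_k/\alpha)U^\top z'.$$
With $e$ the unit vector of the flag, define the tame map
$$H(s)=\chi(\|s\|/20)\,s+50\big(1-\chi(\|s\|/10)\big)e.$$
It is the identity for $\|s\|\le10$ and equals $50e$ for $\|s\|\ge40$.

A sample $\xi$ consists of $N$ independent Bernoulli bits with mean $\alpha^2$. If $k<m$, set
$$E_k(s;\xi)=\frac{\chi(\|s\|/4)}{\alpha R_k}\sum_i\xi_i\vartheta_i(y)U_i,\qquad E_m(s)=\frac{\chi(\|s\|/4)\chi(\|z\|)}{\lambda nR_K}\Psi(y,\theta),$$
placed in the key block and the cost block, respectively. If $k=m$, set
$$E_k(s;\xi)=\frac{\chi(\|s\|/4)\chi(\|z\|)}{\lambda nR_K}\Big(\Psi(y,0)-\alpha^{-2}\sum_i\xi_i\kappa_i(y)\Big),$$
placed in the cost block. All other $E_j$ are zero.

With one further scalar coordinate $r$, level $j$ is
$$(u,r)\mapsto\big(R_j(H+E_j)(u/R_{j-1}),\ r\big).$$
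Level $1$ is preceded by the map $x\mapsto\big((x,0,0,0),\tfrac14\sqrt{1+\|x\|^2/R^2}\big)$. Level $K$ returns only the sum of its cost coordinate and $r$. The initial point is a fixed vector of norm $50R$.

**Lemma 7.** *With $z=x/R$ and $y=\lambda nU^\top z$,*
$$F(x)=\frac14\sqrt{1+\|z\|^2}+\frac{\chi(\|z\|)\Phi(y)}{\lambda n}.$$
*Moreover, $\|\nabla F(x)\|\ge1/(8R)$ if $\|z\|\ge1$ or $|y_N|<2$.*

*Proof.* The normalized states satisfy $s_0=(z,0,0,0)$ and $s_j=(H+\mathbb EE_j)(s_{j-1})$.

If $\|z\|\le8$, the key and cost blocks each have norm at most $1$. All states then have norm below $10$, where $H$ is the identity. For $\|z\|\le2$, every factor $\chi(\|s\|/4)$ equals $1$, and when $k<m$, level $m$ receives $\theta=\vartheta(y)$. For $2\le\|z\|\le8$, the cost is zero. This gives the formula in both ranges.

If $\|z\|>8$, note that $H$ maps the set $\{\|s\|>8,\ \phi\ge0,\ c=0\}$ into itself, and every $E_j$ vanishes there. So the cost is again zero.

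For $\|z\|<1$ and $|y_N|<2$, Lemma 6 shows that the gradient with respect to $z$ has norm at least $1/2-1/4$. For $\|z\|\ge1$, the first term of $F$ has radial derivative above $1/6$. By Lemma 6, that of the second has absolute value at most $(25\|\chi'\|_\infty+30)/\lambda=1/24$. Dividing by $R$ proves the claim. ∎

**Lemma 8.** *The instance satisfies Assumptions 1–4 with absolute constants.*

*Proof.* The map $u\mapsto R_jH(u/R_{j-1})$ has first derivative $\mathcal O(A_j)$ and second derivative $\mathcal O(A_j/R_{j-1})=\mathcal O(1)$.

In both cases, the random part of level $k$ has the form $\alpha^{-1}\sum_i\xi_ih_i(u)$, where the $h_i$ are tame and have disjoint closed supports. At each point, its value and first two derivatives therefore have second moment $\mathcal O(\alpha^{-2}\mathbb E\xi_i^2)=\mathcal O(1)$. This gives bounded variance and a tame mean. Integrating the second derivative along segments gives average smoothness.

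It remains to treat the deterministic cost term of level $m$. Note that $N\mu Q\le5R_m/R_K\le5$. Suppose $k<m$, so that $\alpha R_{m-1}/R_k=\mu$. Let $t_i$ and $t_i'$ be the inner products of $U_i$ with the position and key blocks of $u$. Apart from tame cutoffs, the cost term is
$$\sum_i\Big[\frac{w_0\mu^2}\lambda\,\chi\Big(\frac{2t_i'}\mu\Big)\psi_1\Big(\frac{\lambda t_i}{w_0\mu}\Big)-\frac{\mu Q}\lambda\,\psi_2\Big(\frac{\lambda t_i}Q\Big)\Big].$$
Each summand has value and gradient $\mathcal O(\mu Q)$ and Hessian $\mathcal O(1)$. The summands act on orthogonal planes, so the sum is tame.

If $k=m$, then $Q=1$ and $\mu=\alpha$. The corresponding sum is $(\alpha/\lambda)\sum_i[\psi_{w_0}(\lambda t_i)-\psi_2(\lambda t_i)]$, which is tame for the same reason.

Thus Assumptions 1 and 2 hold, and $\|\nabla f_j\|=\mathcal O(A_j)$. Since $A_j=1$ for $j\in\mathcal S$, Assumption 4 holds.

At $x_1$, every normalized state has norm $50$, where $H+E_j$ is locally constant. Only the coordinate $r$ contributes to the Jacobians, so $\|J_j(x_1)\|\le1$. Finally, $F(x_1)\le13$ and $F\ge-1$. ∎

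If $K\in\mathcal S$, a small change also gives Assumption 5. Write the last level as $f^{(0)}+f^{(1)}$, where $f^{(1)}$ is the contribution of $E_K$. The mean of $f^{(1)}$ is bounded, and $f^{(0)}$ has bounded first and second derivatives because $A_K=1$.

Replace $f^{(0)}$ by $\varphi\circ f^{(0)}$, where $\varphi(t)=t$ for $t\ge0$ and $\varphi(t)=\psi_1(t)$ for $t\le0$. On the range of the inner levels we have $f^{(0)}\ge-1$, so $F$ is unchanged. The derivative bounds persist, and now $f_K\ge-\mathcal O(1)$.

**Bounding the progress of an algorithm.** Draw $U$ uniformly at random. We run the algorithm against a simulated oracle with a counter $i$, initially $0$. At a call to level $k$ with sample $\xi$, the counter increases by one if $i<N$ and $\xi_{i+1}=1$. Every call is then answered with the columns of $U$ beyond the current counter replaced by zero.

These answers do not depend on bits beyond the counter. The bit inspected at a call is therefore either known to be zero or independent of the history. This remains true when samples are reused. The final counter has mean at most $T\alpha^2=n$, so it reaches $N$ with probability at most $1/4$.

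For a query $(u,r)$ at level $j>1$, let $s=u/R_{j-1}$. For a query $x$ at level $1$, and for the output, let $s=(x/R,0,0,0)$. Let $i$ be the counter when the point is chosen. Call the point *generic* if $\|s\|>8$, or if
$$|y_l|<w\quad\text{and}\quad|\theta_l|<1/2\qquad\text{for all }l>i.$$

Given the simulated history and $U_1,\dots,U_i$, each later column is uniform on the unit sphere of their orthogonal complement. When $\|s\|\le8$, its inner products with $z$ and $z'$ have second moments at most $64/(d-N)$. By Chebyshev's inequality and a union bound, for large $d$ all $T$ queries and the output are generic with probability at least $3/4$.

At a generic query, the simulated and true answers agree. Only the maps $E_j$ depend on $U$ or $\xi$, and they vanish near $s$ if $\|s\|>8$. Otherwise, the following hold in a neighborhood of the query.

- Terms with index at most $i$ are the same in both oracles.
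- Terms of $\Psi$ with index above $i$ vanish in both.
- Random terms with index at least $i+2$ vanish in both, by property 1.
- The random term with index $i+1$ vanishes if $\xi_{i+1}=0$. If $\xi_{i+1}=1$, the counter has advanced, and the term is the same in both.

Hence, with probability at least $1/2$, the true and simulated runs coincide, the final counter is below $N$, and the output is generic. Lemma 7 then gives
$$\|\nabla F(\hat x)\|\ge\frac1{8R}=\frac18\,T^{-1/p(\mathcal S)}.$$
Averaging over $U$ yields a fixed instance with the same guarantee, and the rescaling at the start of this section completes the proof. ∎
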